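\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\barA}{\bar{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\St}{S_{\mathrm{true}}}
\newcommand{\Sf}{S_{\mathrm{false}}}
\newcommand{\dt}{d_{\mathrm{true}}}
\newcommand{\df}{d_{\mathrm{false}}}

\title{Spectral Alignment of Graphs by Comparing Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph alignment is the task of pairing the nodes of two graphs so that their edges agree as much as possible. The EigenAlign algorithm of Feizi et al.\ scores candidate pairs of nodes by the leading eigenvector of an alignment graph. Their main theorem states that, for a large Erd\H{o}s-R\'enyi graph and a noisy copy of it, the leading eigenvector of the expected alignment graph ranks every true pair above every false pair. We give a short proof that computes neither the eigenvalue nor the eigenvector. By symmetry, the eigenvector ranks the two kinds of pairs as their expected degrees do, and the degrees are compared by counting. The proof treats both noise models at once and uses the exact expected matrix. It also gives an explicit sufficient graph size that does not depend on the scores or on the number of candidates.
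\end{abstract}

\section{Introduction}
In graph alignment one is given two graphs and looks for a correspondence between their nodes that preserves as much adjacency as possible. The problem appears in the comparison of biological networks, in image matching and in de-anonymization. It is a quadratic assignment problem, so large instances are usually handled through relaxations.

One such relaxation is {\it EigenAlign}, due to Feizi, Quon, Recamonde-Mendoza, M\'edard, Kellis and Jadbabaie \cite{feizi}. It builds a weighted {\it alignment graph} $A$ whose nodes are the candidate pairs, called {\it mapping edges}. It then uses the leading eigenvector of $A$ as the weight vector of a bipartite matching problem. The main theorem of that paper \cite[Theorem 2]{feizi} is that this method is {\it mean-field optimal} over Erd\H{o}s-R\'enyi graphs: as the number of nodes $n$ grows, the leading eigenvector of $\EE[A]$ is larger on each true mapping edge than on each false one.

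The proof in \cite{feizi} solves a quadratic equation for the largest eigenvalue, passes to the limit in the resulting ratio of eigenvector entries, and bounds a square root. The entries of the matrix are worked out separately for the noiseless case and for two noise models. We replace these calculations by two observations:

{\bf 1. Degrees decide the ranking.} The matrix $\EE[A]$ has only two kinds of rows up to symmetry. Its leading eigenvector is therefore larger on the kind with the larger row sum, that is, the larger expected degree.

{\bf 2. True mapping edges have the larger degree.} The score between two mapping edges gains a fixed positive amount in expectation when they examine the same pair of nodes in both graphs. A true mapping edge has $n-1$ such partners, while a false one has at most one.

The complete proof occupies Sections \ref{sec:pf-lemma} and \ref{sec:pf-main}, and its only outside ingredient is Perron's theorem. The noise enters through the density of the second graph and one covariance $\kappa$. The conclusion holds as soon as $n\geq 2+1/\kappa$, even if all $n^2$ mapping edges are allowed.

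Section \ref{sec:prior} discusses earlier work. Section \ref{sec:eigenalign} sets up the model and states the results, and Section \ref{sec:conc} concludes. Proofs are collected in Section \ref{sec:proofs}.

\section{Review of Prior Work}\label{sec:prior}
The work related to ours falls into three groups.

{\bf 1. Mean-field analyses:} The closest work is \cite{feizi}, from which we take the model and the theorem. We know of no other published proof of that theorem. The argument in \cite{feizi} also uses Perron's theorem and the fact that the eigenvector takes two values. It works with a matrix having two off-diagonal values, which leaves out the lower-order effect of mapping edges that share a node or reverse each other. We keep these terms. Earlier, Leordeanu and Hebert \cite{lh05,lh09} matched image features using the leading eigenvector of a matrix of pairwise scores, and studied a similar two-valued model of its expectation. In a point registration model, Wu, Khoo and Wang \cite{wkw} observe that both the leading eigenvector and the row sums of an expected overlap matrix separate inliers from outliers.

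{\bf 2. Analyses of random instances:} Onaran and Villar \cite{ov} refine EigenAlign by projected power iteration and test it numerically. Fan, Mao, Wu and Xu \cite{fmwx} and Ganassali, Lelarge and Massouli\'e \cite{glm} analyze recovery by other spectral methods in Gaussian models. These works concern the random matrices themselves. The theorem proved here, like the one in \cite{feizi}, concerns the expected matrix only.

{\bf 3. Positive matrices with symmetry:} It is classical that the Perron vector is constant on the orbits of a symmetry group (see \cite[Section 9.3]{gr} on equitable partitions), and that row sums bound the Perron root \cite[Section 8.1]{hj}. Lemma \ref{lem:degree} is an elementary statement of this kind, and we claim no novelty for it. Our contribution is to use it, with an exact count of degrees, in place of the spectral calculation.

\section{EigenAlign Over Erd\H{o}s-R\'enyi Graphs}\label{sec:eigenalign}
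\subsection{Problem Formulation and Notation}
We identify a graph with its adjacency matrix, which has zero diagonal. Let $G_1$ be an Erd\H{o}s-R\'enyi graph on $\{1,\ldots,n\}$ with edge probability $p$. To obtain $G_2$, delete each edge with probability $p_e$ and turn each non-edge into an edge with probability $p_e'$, all independently, and then relabel the nodes by a fixed permutation. Without loss of generality this permutation is the identity. The two noise models of \cite{feizi} are the following:

{\bf Noise Model I:} $p_e'=p_e$.

{\bf Noise Model II:} $p_e'=pp_e/(1-p)$.

\noindent
The edge probability of $G_2$ is $q\triangleq p(1-p_e)+(1-p)p_e'$. For $i\neq r$,
\begin{equation}\label{eq:kappa}
\kappa\triangleq\operatorname{Cov}\big(G_1(i,r),G_2(i,r)\big)=p(1-p_e)-pq=
\begin{cases}
p(1-p)(1-2p_e)&\text{in Model I},\\
p(1-p-p_e)&\text{in Model II}.
\end{cases}
\end{equation}
Thus $\kappa>0$ whenever $0<p<1/2$ and $0\leq p_e<1/2$. Entries of $G_1$ and $G_2$ at different unordered pairs of nodes are independent.

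A mapping edge $(i,j)$ pairs node $i$ of $G_1$ with node $j$ of $G_2$. It is {\it true} if $i=j$ and {\it false} otherwise, so there are $N\triangleq n(n-1)$ false ones. The candidate set $\cR$ has $kn$ elements, where $1<k\leq n$. It contains the $n$ true mapping edges and $m\triangleq(k-1)n$ false ones, drawn uniformly without replacement and independently of the graphs. We list the true mapping edges first and then the false ones in the order drawn. The two sets of positions in this list are $\St$ and $\Sf$.

Let $\alpha>1$, $\eps>0$ and $c\triangleq\alpha+1$. The alignment graph is the symmetric $kn\times kn$ matrix with entries
\begin{equation}\label{eq:score}
A\big[(i,j),(r,s)\big]=c\,G_1(i,r)G_2(j,s)-G_1(i,r)-G_2(j,s)+1+\eps .
\end{equation}
The score is $\alpha+\eps$ if both edges are present, $1+\eps$ if neither is, and $\eps$ if exactly one is. We write $\barA\triangleq\EE[A]$, where the expectation is over $G_1$, $G_2$ and $\cR$.

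\subsection{Mean-field Optimality of EigenAlign}
All entries of $\barA$ are positive, so the following classical result applies.
\begin{theorem}[Perron; see {\cite[Section 8.2]{hj}}]\label{thm:perron}
The spectral radius $\lambda$ of a square matrix with positive entries is a simple eigenvalue, and it has an eigenvector with positive entries.
\end{theorem}
We call this positive eigenvector the {\it leading eigenvector}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<p<1/2$ and $0\leq p_e<1/2$, and let $\bv$ be the leading eigenvector of $\barA$. In either noise model, and for all $\alpha>1$, $\eps>0$ and $1<k\leq n$, if $n\geq 2+1/\kappa$ then
\[
\bv(t_1)>\bv(t_2)\qquad\text{for all } t_1\in\St \text{ and } t_2\in\Sf .
\]
\end{theorem}

Since $\kappa$ depends only on $p$ and $p_e$, letting $n\to\infty$ gives \cite[Theorem 2]{feizi}. The choice $p_e=0$ gives the isomorphic case \cite[Corollary 1]{feizi}.

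\begin{corollary}\label{cor:matching}
Under the conditions of Theorem \ref{thm:main}, the true mapping edges form the unique maximum weight matching in $\cR$ for the weights $\bv$.
\end{corollary}

The proof rests on a lemma that turns a question about eigenvectors into one about row sums.

\begin{lemma}\label{lem:degree}
Let $M$ be a square matrix with positive entries. Suppose that $M$ is invariant under a group of permutations of its indices that has exactly two orbits, $S$ and $F$. Then its leading eigenvector takes one value $x$ on $S$ and one value $y$ on $F$, its row sums take one value $d_S$ on $S$ and one value $d_F$ on $F$, and $x-y$ has the same sign as $d_S-d_F$.
\end{lemma}

The rest of this section comments on the statement and is not used in the proof of Theorem \ref{thm:main}. First, averaging over $\cR$ requires a convention for listing its elements. In the fixed-$k$ regime of \cite{feizi}, the convention makes no difference.

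\begin{proposition}\label{prop:order}
Fix $p,p_e,\alpha,\eps$ as in Theorem \ref{thm:main}, and fix $k>1$. List the false mapping edges by any rule that does not depend on the graphs. Then the conclusion of Theorem \ref{thm:main} holds for all sufficiently large $n$.
\end{proposition}

\begin{remark}
\textup{The matrix analyzed in \cite{feizi} has a constant diagonal, a value $a$ between distinct true mapping edges, and a value $b<a$ elsewhere. Its two row sums differ by $(n-1)(a-b)$, so Lemma \ref{lem:degree} settles it for every $n\geq2$. Moreover, identity \eqref{eq:identity} below, with $w_S=mb$ and $w_F=nb$, gives
\[
\frac{x}{y}\geq 1+\frac{n-1}{kn}\Big(\frac{a}{b}-1\Big).
\]
As $n\to\infty$, this recovers the margin in \cite[Lemma 3]{feizi}.}
\end{remark}

\begin{remark}
\textup{For the exact matrix $\barA$, a lower bound on $n$ is necessary. In Model I, fix $n$, $k<n$ and $\alpha p<1/2$, and let $p_e\to1/2$. Then $\kappa\to0$ and $q\to1/2$. In \eqref{eq:gap} below we have $\theta<1$ and $\delta\to 1/2-\alpha p>0$, so the difference of degrees becomes negative. By Lemma \ref{lem:degree}, the ranking is then reversed.}
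\end{remark}

\section{Conclusion}\label{sec:conc}
We have shown that the mean-field optimality of EigenAlign is a comparison of two expected degrees. A true mapping edge collects the covariance between the graphs $n-1$ times, and a false one collects it at most once. All other contributions differ by a bounded amount. This yields the theorem of \cite{feizi} for both noise models, with an explicit bound on $n$ and for candidate sets of every size.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:degree}}\label{sec:pf-lemma}
A permutation in the group maps the leading eigenvector to an eigenvector with the same eigenvalue $\lambda$ and the same sum of entries. Since $\lambda$ is simple, the two vectors are equal. Hence the leading eigenvector is constant on each orbit, with values $x,y>0$. By invariance, the row sums are also constant on each orbit.

Let $w_S>0$ be the total weight that a row in $S$ puts on the columns in $F$, and let $w_F>0$ be the total weight that a row in $F$ puts on the columns in $S$. In these two rows the eigenvector equation reads
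\[
\lambda x=d_S\,x-w_S(x-y),\qquad \lambda y=d_F\,y+w_F(x-y).
\]
Dividing by $x$ and by $y$ respectively, and subtracting, we get
\begin{equation}\label{eq:identity}
d_S-d_F=(x-y)\Big(\frac{w_S}{x}+\frac{w_F}{y}\Big).
\end{equation}
The last factor is positive, which proves the lemma. \hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:matching}}\label{sec:pf-main}
The law of the model is unchanged if we relabel the nodes of both graphs by the same permutation, or if we reorder the draws of the false mapping edges. So $\barA$ is invariant under all permutations of $\St$ and of $\Sf$. By Lemma \ref{lem:degree}, it suffices to show that its row sums satisfy $\dt>\df$.

Consider distinct mapping edges $t=(i,j)$ and $u=(r,s)$. Typically $G_1(i,r)$ and $G_2(j,s)$ are independent with means $p$ and $q$, and then \eqref{eq:score} has mean
\[
b\triangleq cpq-p-q+1+\eps .
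\]
There are three exceptions, which are mutually exclusive. If $r=i$, then $G_1(i,r)=0$. If $s=j$, then $G_2(j,s)=0$. If $\{i,r\}=\{j,s\}$, then the two entries have covariance $\kappa$. The table gives the effect of each exception, and the expected number of $u\in\cR\setminus\{t\}$ to which it applies, given $t$. Here $\theta\triangleq(m-1)/(N-1)\in[0,1]$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c}
\text{exception}&\text{mean score minus } b&\text{count for true } t&\text{count for false } t\\ \hline
r=i&p-cpq&m/n&1+(n-2)\theta\\
s=j&q-cpq&m/n&1+(n-2)\theta\\
\{i,r\}=\{j,s\}&c\kappa&n-1&\theta
\end{array}
\]
Indeed, each node of a true $t$ lies on $n-1$ false mapping edges, each of which belongs to $\cR$ with probability $m/N$. Each node of a false $t$ lies on one true mapping edge and on $n-2$ other false ones, each of which belongs to $\cR$ with conditional probability $\theta$. The last exception occurs exactly when $t$ and $u$ are both true, or when $t$ is false and $u=(j,i)$.

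Every row sum of $\barA$ equals $1+\eps+(kn-1)b$ plus the corrections in the table. Since $m=1+(n^2-n-1)\theta$, the two counts in each of the first two lines differ by
\[
1+(n-2)\theta-\frac{m}{n}=\Big(1-\frac1n\Big)(1-\theta)\in[0,1].
\]
Put $\delta\triangleq p+q-2cpq$ and note that $\delta<2<c$. Then
\begin{equation}\label{eq:gap}
\dt-\df=c\kappa\,(n-1-\theta)-\delta\Big(1-\frac1n\Big)(1-\theta)>c\kappa\,(n-2)-c\geq0 .
\end{equation}
This proves Theorem \ref{thm:main}.

For Corollary \ref{cor:matching}, a matching has at most $n$ edges. Each has weight at most $x$, the common value of $\bv$ on $\St$, with equality only for true mapping edges. Hence only the true matching has weight $nx$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:order}}
Let $L$ be the largest number of elements of $\cR$ at a single node of either graph. The number at a given node is one plus a hypergeometric variable. It has mean $k$ and variance at most $k$, so its second moment is at most $2k^2$. Summing over the $2n$ nodes gives $\EE[L^2]\leq 4k^2n$, and hence $\EE[L]\leq2k\sqrt n$.

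Let $B$ be the matrix equal to $b+c\kappa$ on $\St\times\St$ and to $b$ elsewhere. Given the list, row $t$ of the conditional expectation of $A$ agrees with row $t$ of $B$, except at mapping edges that share a node with $t$ or reverse it. There are at most $2L$ of these, counting $t$ itself. All entries of both matrices lie in $[\eps,\alpha+\eps]$. Therefore every row of $\barA-B$ has absolute sum at most $4\alpha k\sqrt n$.

The entries of $\barA$ also lie in $[\eps,\alpha+\eps]$. By $\lambda\bv=\barA\bv$, any two entries of $\bv$ are within a factor $C\triangleq(\alpha+\eps)/\eps$ of each other, so we may scale $\bv$ to have entries in $[1,C]$. Subtracting the eigenvector equations for $t_1\in\St$ and $t_2\in\Sf$ gives
\[
\lambda\big(\bv(t_1)-\bv(t_2)\big)\geq c\kappa n-8\alpha kC\sqrt n ,
\]
which is positive for large $n$. \hfill$\blacksquare$

\end{document}
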